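# Solving $L_1$-Robust Markov Decision Processes in Time Nearly Linear in the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) with $L_1$-ambiguity sets are usually built from data, and a state-action pair observed $n$ times receives an ambiguity budget that shrinks like $1/\sqrt n$. A single Bellman update of such a model can be computed quickly, but the number of updates grows with the horizon. We show that the whole model can be solved in about the time it takes to read the data. For unweighted sa-rectangular sets, state-action rewards and budgets at least of order $1/\sqrt n$, we compute a policy with certified per-period loss $\epsilon$ in expected time $N\cdot\mathrm{polylog}(N/\epsilon)$, where $N$ is the number of observed transitions. The bound does not involve the discount factor, and it covers average rewards. It needs no assumption on mixing or on how the data are spread over the pairs. For s-rectangular and weighted sets, we obtain nearly linear time when the policy is compared with the optimum under slightly larger budgets. We also show that removing this slack would yield a nearly linear time algorithm for classical MDPs. Our main tool is *multirate value iteration*, which updates each pair at a rate set by its own budget.

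## 1 Introduction

Robust MDPs (RMDPs) protect a policy against estimation errors by evaluating it under the worst transition probabilities in an *ambiguity set* (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). A standard choice is an $L_1$-ball around the empirical distribution of each state-action pair. Its radius, or *budget*, comes from a concentration inequality (Weissman et al., 2003; Jaksch et al., 2010).

Ho, Petrik and Wiesemann (2021) set out to solve these models as fast as classical MDPs. Their homotopy and bisection methods bring one robust Bellman update close to the cost of a classical one, and their partial policy iteration (PPI) converges at the rate of the discount factor $\gamma$. The resulting guarantee is the size of the model multiplied by the horizon $1/(1-\gamma)$. It deteriorates as $\gamma\to1$ and says nothing about average rewards.

This paper removes the horizon factor for RMDPs built from data. The reason this is possible is a balance between ambiguity and sample size. A pair with a large budget often sends the process to the worst state, so it has a short horizon and needs few updates. A pair with a small budget needs many updates, but it was observed many times, and its samples pay for the work. To use this balance, an algorithm must charge each pair only for its own horizon, although trajectories move freely between pairs of all kinds. We make three contributions.

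The first is *multirate value iteration*. Suppose that pair $e$ has $b_e$ successors and ends the process with probability at least $\theta_e$. The method solves the model to high precision in time $\tilde O(\sum_e b_e/\theta_e)$. If nature can only remove probability mass, the time improves to $\tilde O(\sum_e (b_e+\sqrt{b_e}/\theta_e))$.

The second is our main result (Theorem 8 and Corollary 9). An unweighted sa-rectangular RMDP built from $N$ transitions, with $n_e$ of them observed at pair $e$, can be solved in expected time
$$N\cdot \mathrm{polylog}(N/\epsilon)\qquad\text{for every }\gamma\in(0,1],$$
provided that the budgets are at least of order $1/\sqrt{n_e}$. For the usual confidence budgets, the same bound holds deterministically. We know of no comparable bound for the classical MDP built from the same data.

The third concerns s-rectangular and weighted sets. We compute in nearly linear time a policy whose robust value matches the optimum under budgets that are larger by at most $2b_e/n_e$ per pair (Theorem 11). Up to a constant, this is at most the square of a usual confidence budget. Without the slack, both classes are as hard as classical MDPs, even for large budgets (Theorem 13).

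Section 2 discusses earlier work and Section 3 defines the model. Section 4 develops multirate value iteration. Sections 5 and 6 apply it to sa-rectangular sets and to s-rectangular and weighted sets, respectively. Section 7 derives a statistical guarantee, and Section 8 concludes.

**Notation.** Vector inequalities hold componentwise, $\|\cdot\|$ is the maximum norm, and $\|x\|_{1,w}=\sum_j w_j|x_j|$. We write $\mathbf 1$ for the all-ones vector, $\delta_j$ for the $j$-th unit vector and $\Delta^S$ for the probability simplex. Time counts arithmetic operations, comparisons and draws of uniform random numbers. The symbol $\tilde O$ hides factors polylogarithmic in the input size, in $1/\min_e\theta_e$, and in the inverse precision and failure probability.

## 2 Related Work

We review algorithms for $L_1$-robust MDPs first and then the techniques on which our method builds.

Iyengar (2005) and Petrik and Subramanian (2014) compute unweighted sa-rectangular updates by sorting. Ho et al. (2021) treat weighted and s-rectangular sets, and Ho et al. (2026) obtain quasi-linear updates for arbitrary weights. We use their description of the s-rectangular update through inverse response functions. For a fixed discount factor, sa-rectangular $L_1$ models can be solved in strongly polynomial time (Asadi et al., 2026; Zhong and Ye, 2026). Suilen and Pérez (2026) solve polyhedral sa-rectangular models in polynomial time for every discount factor. These three papers give exact solutions, with running times that are polynomial rather than nearly linear.

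It is known that a *common* total-variation budget $\kappa$ shortens the horizon. It bounds the span of the value function by $O(1/\kappa)$ (Shi et al., 2023), and it acts as additional discounting when the smallest value is zero (Lu et al., 2024). This observation alone does not give our result. Running $1/\min_e\kappa_e$ full updates can cost $N^{3/2}$, and it can be superlinear even when all budgets are equal. Our outer search over a scalar reward offset follows the classical reduction of average-reward problems to terminating ones (Bertsekas, 1998).

Estimating changes of the value function by sampling is due to Sidford et al. (2018). Jin et al. (2024) limit the change per iteration in order to control the variance, and Jin et al. (2025) trade full updates against samples. For a classical MDP with $E$ pairs and $B$ nonzero probabilities, this trade-off gives time $\tilde O(B+\sqrt{BE}/(1-\gamma))$. Our speed limit is a continuous-time form of their truncation, and our bound recovers theirs when all budgets vanish. The new elements are the separate horizon of each pair and the treatment of nature's nonlinear response.

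Asynchronous value iteration is classical (Bertsekas and Tsitsiklis, 1989). Its usual guarantees combine a global contraction factor with the least frequently updated component; see, for example, Tian et al. (2022). Our analysis instead compares the delay of each pair with that pair's own termination probability.

## 3 Robust Markov Decision Processes

An RMDP has states $\mathcal S=\{1,\dots,S\}$, nonempty finite action sets $\mathcal A(s)$ and a discount factor $\gamma\in(0,1]$. The case $\gamma=1$ stands for average rewards. Let $\mathcal E$ be the set of pairs $e=(s,a)$. Each pair has a reward $r_e\in[0,1]$, a nominal distribution $\bar p_e\in\Delta^S$ and weights $w_e\in(0,1]^S$. Unlike Ho et al. (2021), we do not let rewards depend on the next state. The model is *unweighted* if $w_e=\mathbf 1$ for all $e$.

If nature spends $\xi\ge0$ on pair $e$, the worst expected value of $u\in\mathbb R^S$ is
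$$q_e(\xi;u)=\min\{p^\top u: p\in\Delta^S,\ \|p-\bar p_e\|_{1,w_e}\le\xi\}.$$
In state $s$, nature chooses the amounts $(\xi_a)_{a\in\mathcal A(s)}$ from a set $\Xi_s$. For *sa-rectangular* sets, $\Xi_s=\{\xi\ge0:\xi_a\le\kappa_{s,a}\ \forall a\}$. For *s-rectangular* sets, $\Xi_s=\{\xi\ge0:\sum_a\xi_a\le\kappa_s\}$. The Bellman update of a stationary policy $\pi$ and the optimality operator are
$$(\mathfrak L_\pi u)_s=\min_{\xi\in\Xi_s}\sum_a\pi_{s,a}\big(r_{s,a}+\gamma q_{s,a}(\xi_a;u)\big),\qquad
(\mathfrak Lu)_s=\min_{\xi\in\Xi_s}\max_a\big(r_{s,a}+\gamma q_{s,a}(\xi_a;u)\big).$$
The minimax theorem gives $\mathfrak Lu=\max_\pi\mathfrak L_\pi u$. For $\gamma<1$, both operators are monotone $\gamma$-contractions. Their fixed points are the robust value function $v_\pi$ and the optimal robust value function $v^\star$ (Iyengar, 2005; Wiesemann et al., 2013).

For continuous nonincreasing functions $f=(f_a)_a$ on $[0,\infty)$, define
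$$\Phi_s(f)=\min_{\xi\in\Xi_s}\max_a f_a(\xi_a),\qquad f_a^{-1}(y)=\min\{\xi\ge0:f_a(\xi)\le y\},$$
with $\min\emptyset=\infty$. We use two immediate properties, the second of which holds because $\Xi_s$ is downward closed:
$$f_a\le f'_a+z\ \ \forall a\ \Longrightarrow\ \Phi_s(f)\le\Phi_s(f')+z\qquad(z\in\mathbb R),\tag{1}$$
$$\Phi_s(f)\le y\iff (f_a^{-1}(y))_a\in\Xi_s.\tag{2}$$

The input lists, for each pair, the states $J_e=\{j:\bar p_{e,j}>0\text{ or }w_{e,j}<1\}$ with their probabilities and weights. We write $b_e=|J_e|$ and $B=\sum_eb_e$. The RMDP is *built from $N$ samples* if each $\bar p_e$ is the empirical distribution of $n_e\ge1$ observed successors and $N=\sum_en_e$. An unobserved sa-rectangular pair can be given one arbitrary sample and budget $2$. Unweighted models built from samples satisfy $b_e\le n_e$.

Our algorithms return a policy together with a certificate of its quality.

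**Definition 1.** Let $\kappa^+\ge\kappa$ be a second vector of budgets, with optimality operator $\mathfrak L^+$, and let $\epsilon\in(0,1)$. A triple $(\pi,u,g)$ with $u\in\mathbb R^S$ and $g\in\mathbb R$ is an *$\epsilon$-solution relative to $\kappa^+$* if
$$\mathfrak L_\pi u\ge u+g\mathbf 1\qquad\text{and}\qquad \mathfrak L^+u\le u+(g+\epsilon)\mathbf 1 .$$
If $\kappa^+=\kappa$, we simply call it an *$\epsilon$-solution*.

**Proposition 2.** *Let $(\pi,u,g)$ be an $\epsilon$-solution relative to $\kappa^+$.*

*(i) If $\gamma<1$ and $v^+$ is the optimal robust value function under $\kappa^+$, then $\ell=u+\frac{g}{1-\gamma}\mathbf 1$ satisfies $v_\pi\ge\ell\ge v^+-\frac{\epsilon}{1-\gamma}\mathbf 1$.*

*(ii) If $\gamma=1$, then $\pi$ earns an average reward of at least $g$ under all transition probabilities allowed by $\kappa$. Under some transition probabilities allowed by $\kappa^+$, no policy earns more than $g+\epsilon$.*

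*Proof.* Adding $z\mathbf 1$ to the argument of either operator adds $\gamma z\mathbf 1$ to its value. Hence $\mathfrak L_\pi\ell\ge\ell$, and $\ell'=\ell+\frac\epsilon{1-\gamma}\mathbf 1$ satisfies $\mathfrak L^+\ell'\le\ell'$. Iterating both inequalities proves (i). For (ii), sum the inequalities of Definition 1 along a trajectory and take expectations, using the minimizers in $\mathfrak L^+u$ for the second claim. The terms in $u$ telescope. ∎

Thus $\epsilon$ is a loss per period. A prescribed absolute error in the discounted value costs only factors polylogarithmic in $1/(1-\gamma)$.

## 4 Multirate Value Iteration

This section solves an auxiliary model in which probability mass can disappear. In Sections 5 and 6, the missing mass will be the mass that nature sends to the worst state.

**Definition 3.** A *terminating model* assigns to each pair $e$ a number $\theta_e\in(0,1]$ and nonempty compact sets $\mathcal M_e(\xi)$, $\xi\ge0$. Their elements are vectors $\mu\ge0$ supported on $J_e$ with $\mathbf 1^\top\mu\le1-\theta_e$. We require each *response function*
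$$h_e(\xi;u)=r_e+\min_{\mu\in\mathcal M_e(\xi)}\mu^\top u$$
to be continuous, convex, nonincreasing and piecewise affine in $\xi$, with pieces computable in time $\tilde O(b_e)$. The model is *dominated* if $\mu\le\gamma\bar p_e$ for all $e$, $\xi$ and $\mu\in\mathcal M_e(\xi)$. Its operator is $(\mathfrak Tu)_s=\Phi_s\big((h_{s,a}(\cdot\,;u))_a\big)$, and we set $\theta=\min_e\theta_e$.

**Lemma 4.** *For each $g\in[0,1]$, the equation $u=\mathfrak Tu-g\mathbf 1$ has a unique solution $u^g$. Moreover, $\|u^g\|\le1/\theta$, $\|u^g-u^{g'}\|\le|g-g'|/\theta$ and $u^0\ge0\ge u^1$.*

*Proof.* By (1), $\mathfrak T$ is a monotone $(1-\theta)$-contraction. Also $(\mathfrak T0)_s=\max_ar_{s,a}\in[0,1]$. Contraction gives existence, uniqueness and both norm bounds. The signs follow by iterating from $0$. ∎

### 4.1 Halving the Error

Algorithm 1 moves a vector $u(t)$ during a fictitious time interval $[0,1]$. Every component moves at the same constant speed, and only its direction is chosen. Each pair has its own clock. At every tick it reports the amount $x_e$ that nature would need in order to push the pair's value down to the current value of its state. The state's value falls if nature can afford all the reported amounts, and it rises otherwise.

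---

**Algorithm 1: Multirate sweep**

**Input:** offset $g$, error bound $\alpha$, vector $u(0)$, integers $1\le K_e\le4/\theta_e$, sample sizes $R_e$.

Set $c=\alpha/2$, $\tau_e=\theta_e/8$ and $x_e=0$. Pair $e$ ticks at the times $k\tau_e<1$, $k=0,1,\dots$. Process all ticks in order of time. At the tick $t=k\tau_e$ of $e=(s,a)$:

1. If $K_e$ divides $k$, *refresh* the pair: $\hat h_e\gets h_e(\cdot\,;u(t))$ and $D_e\gets0$.
2. Otherwise, draw $j_1,\dots,j_{R_e}$ independently from $\bar p_e$ and set
$$D_e\gets D_e+\frac{\gamma}{R_e}\sum_{i}\big(u_{j_i}(t)-u_{j_i}(t-\tau_e)\big).$$
3. Set $x_e\gets\min\{\xi\ge0:\hat h_e(\xi)+D_e-g\le u_s(t)\}$.
4. From now on, move $u_s$ with velocity $-c$ if $(x_{s,a'})_{a'}\in\Xi_s$, and with velocity $+c$ otherwise.

**Output:** $u(1)$.

---

Let $Z=\sum_e\lceil8/\theta_e\rceil$ be the total number of ticks.

**Theorem 5.** *Suppose that $\|u(0)-u^g\|\le\alpha$.*

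*(i) If all $K_e=1$, then Algorithm 1 is deterministic, runs in time $\tilde O(\sum_eb_e/\theta_e)$, and achieves $\|u(1)-u^g\|\le\alpha/2$.*

*(ii) If the model is dominated and $R_e=\lceil K_e\log(2Z/\beta)\rceil$, then the same error bound holds with probability at least $1-\beta$. For $K_e=\min\{\lceil\sqrt{b_e}\rceil,\lfloor4/\theta_e\rfloor\}$, the time is $\tilde O(\sum_e(b_e+\sqrt{b_e}/\theta_e))$.*

The proof shows that $u(t)$ stays in a cube around $u^g$ that shrinks at speed $c$. Termination gives pair $e$ a margin of at least $c\theta_e$ inside this cube. The margin absorbs three errors: the sampling noise, the delay between ticks, and the use of an outdated response of nature. The last error is small because a dominated vector differs from $\gamma\bar p_e$ by no more than the mass it loses. Nature's response can therefore be reused for half of the sweep, however small $\theta_e$ is.

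*Proof of Theorem 5.* Let $\varphi(t)=\alpha-ct$, so that $\varphi(t)\ge c$ on $[0,1]$. For a tick $t$ of pair $e$, let $t_0\le t$ be the time of its latest refresh. Then $t-t_0\le K_e\tau_e\le1/2$.

*Step 1: Sampling error.* We claim that with probability at least $1-\beta$, every tick satisfies
$$\big|D_e-\gamma\bar p_e^\top(u(t)-u(t_0))\big|\le 2c\tau_e=c\theta_e/4.\tag{3}$$
In case (i), $t=t_0$ and $D_e=0$, so (3) always holds. In case (ii), the path of $u$ up to a tick is determined by the samples drawn before that tick. The expression inside the absolute value is therefore a sum of at most $K_eR_e$ martingale differences. Because all components move at speed $c$, each difference lies, conditionally on the past, in an interval of length $2c\tau_e/R_e$. By the Azuma–Hoeffding inequality, (3) fails with probability at most $2\exp(-2R_e/K_e)\le\beta/Z$. A union bound proves the claim, and we assume (3) from now on.

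*Step 2: Margin of a pair.* We claim that if $\|u(t)-u^g\|\le\varphi(t)$ at a tick $t$ of $e$, then
$$\big|\hat h_e(\xi)+D_e-h_e(\xi;u^g)\big|\le\varphi(t)-c\theta_e/4\qquad\forall\xi\ge0.\tag{4}$$
Fix $\mu\in\mathcal M_e(\xi)$ and let $\lambda=1-\mathbf 1^\top\mu\ge\theta_e$. With $d=u(t)-u(t_0)$, we have
$$\mu^\top u(t_0)+D_e-\mu^\top u^g=\mu^\top(u(t)-u^g)+(\gamma\bar p_e-\mu)^\top d+(D_e-\gamma\bar p_e^\top d).$$
The first term is at most $(1-\lambda)\varphi(t)$ in absolute value. The second term vanishes in case (i). In case (ii), domination gives $\|\gamma\bar p_e-\mu\|_1=\gamma-\mathbf 1^\top\mu\le\lambda$. Since $\|d\|\le c/2$, the second term is then at most $\lambda c/2$ in absolute value. By (3), the absolute value of the sum is at most
$$\varphi(t)-\lambda\big(\varphi(t)-c/2\big)+c\theta_e/4\ \le\ \varphi(t)-c\theta_e/4 .$$
This bound is uniform in $\mu$, so it carries over to the minima over $\mathcal M_e(\xi)$. This proves (4).

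*Step 3: The shrinking cube.* We show that $\|u(t)-u^g\|\le\varphi(t)$ on $[0,1]$. Let $t'<t''$ be consecutive elements of the set formed by all tick times and $1$, and assume inductively that the bound holds on $[0,t']$. Suppose that $u_s(t)-u^g_s>\varphi(t)$ for some state $s$ and some $t\in(t',t'']$. Since $\varphi$ has slope $-c$, the velocity of $u_s$ on $(t',t'')$ must be $+c$.

For each $e=(s,a)$, let $t_a\le t'$ be the latest tick of $e$. Then $t-t_a\le\tau_e$, and hence
$$u_s(t_a)-u_s^g>\varphi(t)-c(t-t_a)=\varphi(t_a)-2c(t-t_a)\ge\varphi(t_a)-c\theta_e/4.\tag{5}$$
Using the values of $\hat h_e$ and $D_e$ at time $t_a$, define
$$f_a=\hat h_e+D_e-g-u_s(t_a),\qquad f_a^\star=h_e(\cdot\,;u^g)-g-u^g_s.$$
By (4) and (5), there is $\sigma>0$ with $f_a\le f^\star_a-\sigma$ for all $a$. The fixed-point equation gives $\Phi_s(f^\star)=0$, so (1) yields $\Phi_s(f)<0$. The stored amounts are $x_{s,a}=f_a^{-1}(0)$, and by (2) they form a vector in $\Xi_s$. The velocity is therefore $-c$, a contradiction.

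If instead $u_s(t)-u^g_s<-\varphi(t)$, the velocity must be $-c$. The same argument with reversed signs gives $\Phi_s(f)>0$, which makes the velocity $+c$. This completes the induction, and $\varphi(1)=\alpha/2$.

*Step 4: Running time.* We sort the ticks in advance and store each path $u_s(\cdot)$ by its breakpoints. Any present or past value can then be looked up in time $O(\log Z)$. A binary search draws a sample or computes $x_e$. The test in line 4 takes constant time. For a box we maintain the number of violated bounds, and for a simplex we maintain the sum of the finite amounts and the number of infinite ones. Pair $e$ therefore costs
$$\tilde O\big(b_e+b_e/(\theta_eK_e)+K_e/\theta_e\big).\tag{6}$$
Substituting the two choices of $K_e$ gives the stated bounds. ∎

Theorem 5 also applies to classical MDPs with pair-dependent discount factors $\gamma_e<1$, by taking $\gamma=1$, $g=0$ and $\mathcal M_e(\xi)=\{\gamma_e\bar p_e\}$. Repeated sweeps solve such an MDP in time $\tilde O(\sum_e(b_e+\sqrt{b_e}/(1-\gamma_e)))$.

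### 4.2 Bisection on the Reward Offset

Lost mass contributes the value zero. It represents mass sent to the worst state precisely when the smallest component of $u$ is zero. Algorithm 2 adjusts $g$ until this is the case.

---

**Algorithm 2: Multirate value iteration**

**Input:** precision $\epsilon$.

Set $\zeta=\epsilon/12$, $g_-=0$ and $g_+=1$. Repeat:

1. Set $g\gets(g_-+g_+)/2$, $\hat u\gets0$ and $\alpha\gets1/\theta$.
2. While $\alpha>\zeta$, replace $\hat u$ by the output of Algorithm 1 for $(g,\alpha,\hat u)$ and halve $\alpha$.
3. Let $m=\min_s\hat u_s$. If $m>2\zeta$, set $g_-\gets g$. If $m<-2\zeta$, set $g_+\gets g$. Otherwise, return $u=\hat u-m\mathbf 1$ and $\bar g=g-\epsilon/2$.

---

**Theorem 6.** *For every terminating model, one can compute $u$ and $\bar g$ with*
$$\min_su_s=0\qquad\text{and}\qquad u+\bar g\mathbf 1\le\mathfrak Tu\le u+(\bar g+\epsilon)\mathbf 1\tag{7}$$
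*deterministically in time $\tilde O(\sum_eb_e/\theta_e)$. If the model is dominated, one can do so in expected time $\tilde O(\sum_e(b_e+\sqrt{b_e}/\theta_e))$, and the output is always correct.*

*Proof.* Assume first that all sweeps succeed. By Lemma 4 and Theorem 5, line 2 ends with $\|\hat u-u^g\|\le\zeta$. Let $\psi(g)=\min_su_s^g$. By Lemma 4, $\psi$ is $1/\theta$-Lipschitz and $\psi(0)\ge0\ge\psi(1)$.

If $|m|>2\zeta$, then $m$ and $\psi(g)$ have the same sign. Hence $\psi(g_-)\ge0\ge\psi(g_+)$ holds throughout, and $[g_-,g_+]$ contains a zero of $\psi$. Once $g_+-g_-\le\theta\zeta$, we have $|\psi(g)|\le\zeta$ and thus $|m|\le2\zeta$. The algorithm therefore stops after $O(\log^2(1/(\theta\zeta)))$ sweeps. At that point $\|u-u^g\|\le3\zeta$, and
$$\|\mathfrak Tu-g\mathbf 1-u\|\le\|\mathfrak Tu-\mathfrak Tu^g\|+\|u^g-u\|\le6\zeta=\epsilon/2 ,$$
which proves (7).

In the randomized case, cap the number of sweeps at the above bound and choose $\beta$ so that all of them succeed with probability at least $1/2$. Verify (7) in time $\tilde O(B)$ by Lemma 16 in Appendix B. Restart if the cap is exceeded or the verification fails. The expected number of runs is at most two. ∎

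## 5 Solving the RMDP: SA-Rectangular Sets

We now show that an unweighted sa-rectangular RMDP corresponds exactly to a dominated terminating model. The link is the familiar fact that nature moves mass only to the worst state (Iyengar, 2005; Ho et al., 2021).

**Lemma 7.** *Let $w_e=\mathbf 1$, $\min_su_s=0$ and $\eta=\min\{\xi/2,1\}$. Then*
$$q_e(\xi;u)=\min\{\mu^\top u:0\le\mu\le\bar p_e,\ \mathbf 1^\top\mu=1-\eta\}.$$
*The same holds with the constraint $\mathbf 1^\top\mu\ge1-\eta$.*

*Proof.* For $p$ in the ball, the componentwise minimum of $p$ and $\bar p_e$ has mass $1-\|p-\bar p_e\|_1/2\ge1-\eta$. Scaling it down to mass $1-\eta$ gives a feasible $\mu$ with $\mu^\top u\le p^\top u$. Conversely, let $0\le\mu\le\bar p_e$ have mass at least $1-\eta$, and let $u_{j}=0$. Then $\mu+(1-\mathbf 1^\top\mu)\delta_{j}$ lies in the ball and has the same objective value as $\mu$. ∎

**Theorem 8.** *Consider an unweighted sa-rectangular RMDP. Let $\eta_e=\min\{\kappa_e/2,1\}$ and $\theta_e=1-\gamma(1-\eta_e)\ge\max\{\eta_e,1-\gamma\}$, and suppose that all $\theta_e>0$. An $\epsilon$-solution can be computed in expected time*
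$$\tilde O\Big(\sum_e\Big(b_e+\frac{\sqrt{b_e}}{\theta_e}\Big)\Big),$$
*and deterministically in time $\tilde O(\sum_eb_e/\theta_e)$.*

*Proof.* For all $\xi$, let $\mathcal M_e(\xi)=\{\gamma\mu:0\le\mu\le\bar p_e,\ \mathbf 1^\top\mu=1-\eta_e\}$. The response functions are constant in $\xi$ and are computed by sorting, so this is a dominated terminating model. Let $(u,\bar g)$ satisfy (7). Lemma 7 gives $\mathfrak Tu=\mathfrak Lu$. A deterministic greedy policy $\pi$ satisfies $\mathfrak L_\pi u=\mathfrak Lu$, so $(\pi,u,\bar g)$ is an $\epsilon$-solution. The time bounds are those of Theorem 6. ∎

Our main result follows by charging the work of each pair to its samples.

**Corollary 9.** *Fix $c_0\in(0,1]$. Consider an unweighted sa-rectangular RMDP built from $N$ samples, with any $\gamma\in(0,1]$.*

*(i) If $\kappa_e\ge c_0\sqrt{b_e}/n_e$ for all $e$, and in particular if $\kappa_e\ge c_0/\sqrt{n_e}$, then an $\epsilon$-solution can be computed in expected time $N\cdot\mathrm{polylog}(N/\epsilon)$.*

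*(ii) If $\kappa_e\ge c_0b_e/n_e$ for all $e$, then this bound holds deterministically.*

*(iii) If $\kappa_e\ge c_0\sqrt{b_e/n_e}$ for all $e$ and the empirical distributions are given, then the expected time is $(B+\sqrt{|\mathcal E|N})\cdot\mathrm{polylog}(N/\epsilon)$.*

*Proof.* Since $b_e\le n_e$, each of the assumed lower bounds on $\kappa_e$ is at most $1$, so $\theta_e$ is at least half of it. In (i) this gives $\sqrt{b_e}/\theta_e\le2n_e/c_0$, and in (ii) it gives $b_e/\theta_e\le2n_e/c_0$. In (iii) it gives $\sqrt{b_e}/\theta_e\le2\sqrt{n_e}/c_0$, and $\sum_e\sqrt{n_e}\le\sqrt{|\mathcal E|N}$. In all cases $1/\theta\le2N/c_0$, so the hidden factors do not depend on $\gamma$. ∎

The confidence budgets of Weissman et al. (2003) are at least of order $\sqrt{S/n_e}$ and satisfy all three conditions. The next example shows that PPI does not share this guarantee.

**Example 10.** Let $m\ge8$ and $\gamma=1-1/(2m)$. In each state $i\le m$, the agent can *advance* to $i+1$ with reward $0$ or *quit* to a sink with reward $1$. The sink is absorbing with reward $0$, and state $m+1$ is absorbing with reward $1$. Each of these pairs is observed $m^2$ times. Another $m^3$ states each have one observed transition to the sink. Thus $N=\Theta(m^3)$, and we set $\kappa_e=1/\sqrt{n_e}$.

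Advancing multiplies the next value by $(1-1/(2m))^2$, which gives $v^\star_{m+1}\ge m$ and $v^\star_1\ge m/4$. Start PPI from zero and evaluate its policies exactly. The first policy quits everywhere. A state $i<m$ switches only after state $i+1$ has switched, so the first $m$ policies all quit in state $1$. They lose at least $(1-\gamma)(m/4-1)\ge1/16$ per period. Every improvement step visits all states, so PPI takes time $\Omega(N^{4/3})$ even if policy evaluation is free.

## 6 Solving the RMDP: S-Rectangular and Weighted Sets

Under s-rectangular sets, nature may spend almost nothing on the actions that the agent mostly plays. Under weighted sets, it may move mass to states other than the worst one. Termination is no longer automatic in either case. Section 6.1 restores it at the price of slightly larger budgets, and Section 6.2 shows what avoiding this price would entail.

### 6.1 Nearly Linear Time with Enlarged Budgets

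**Theorem 11.** *Consider an sa-rectangular or s-rectangular RMDP with arbitrary weights. Choose $\eta_e\in[0,1]$ with $\theta_e=1-\gamma(1-\eta_e)>0$, and set $\kappa^+_e=\kappa_e+2\eta_e$ or $\kappa^+_s=\kappa_s+2\sum_a\eta_{s,a}$, respectively. An $\epsilon$-solution relative to $\kappa^+$ can be computed deterministically in time $\tilde O(\sum_eb_e/\theta_e)$. If the model is unweighted, it can be computed in expected time $\tilde O(\sum_e(b_e+\sqrt{b_e}/\theta_e))$.*

The returned policy is certified against the original ambiguity set. Only the benchmark with which it is compared uses the larger budgets.

*Proof of Theorem 11.* For an unweighted model, let
$$\mathcal N_e(\xi)=\{\mu:0\le\mu\le\bar p_e,\ \mathbf 1^\top\mu\ge1-\xi/2\}.$$
For general weights, let $\mathcal N_e(\xi)$ consist of the vectors $\mu\ge0$ supported on $J_e$ that satisfy
$$\mathbf 1^\top\mu\le1\qquad\text{and}\qquad\|\mu-\bar p_e\|_{1,w_e}+(1-\mathbf 1^\top\mu)\le\xi .$$
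Set $\mathcal M_e(\xi)=\gamma(1-\eta_e)\mathcal N_e(\xi)$.

In the unweighted case these sets are dominated. The response function is found by removing mass from the positive components of $u$ in decreasing order. In the general case, $\mathcal N_e(\xi)$ is the projection of a weighted ball that has one extra coordinate, with weight $1$, nominal probability $0$ and value $0$. Lemma 15 in Appendix A then computes the response function. In both cases we have a terminating model, and Theorem 6 provides $(u,\bar g)$ satisfying (7) within the stated time.

Let $u_j=0$. We claim that $\min_{\mu\in\mathcal N_e(\xi)}\mu^\top u=q_e(\xi;u)$. In the unweighted case this is Lemma 7. In the general case, all states outside $J_e$ have weight $1$ and nominal probability $0$. Restricting a distribution in the ball to $J_e$ therefore gives an element of $\mathcal N_e(\xi)$ with no larger objective value. Conversely, for $\mu\in\mathcal N_e(\xi)$, the distribution $\mu+(1-\mathbf 1^\top\mu)\delta_j$ has the same objective value and lies in the ball, because $w_{e,j}\le1$.

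It follows that $h_e(\xi;u)=r_e+\gamma(1-\eta_e)q_e(\xi;u)$, and therefore
$$r_e+\gamma q_e(\xi+2\eta_e;u)\ \le\ h_e(\xi;u)\ \le\ r_e+\gamma q_e(\xi;u).\tag{8}$$
The right inequality uses $u\ge0$. The left one holds because $(1-\eta_e)p+\eta_e\delta_j$ is within distance $2\eta_e$ of any $p\in\Delta^S$.

If $\xi\in\Xi_s$, then $(\xi_a+2\eta_{s,a})_a$ is feasible under $\kappa^+$. The left inequality in (8) thus gives $\mathfrak L^+u\le\mathfrak Tu$. Lemma 16 provides in time $\tilde O(B)$ a policy $\pi$ with $(\mathfrak Tu)_s=\min_{\xi\in\Xi_s}\sum_a\pi_{s,a}h_{s,a}(\xi_a;u)$. The right inequality in (8) gives $\mathfrak Tu\le\mathfrak L_\pi u$. Together with (7), these are the inequalities of Definition 1. ∎

**Corollary 12.** *Consider an RMDP built from $N$ samples, with any $\gamma\in(0,1]$. Theorem 11 gives the following running times, with hidden factors independent of $\gamma$:*

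| Weights | Enlargement $2\eta_e$ per pair | Time |
|---|---|---|
| arbitrary | $2\min\{1,b_e/n_e\}$ | $\tilde O(B+N)$, deterministic |
| uniform | $2\sqrt{b_e}/n_e$ | $\tilde O(N)$, expected |
| uniform | $\rho/\sqrt{n_e}$ with $\rho\in(0,1]$ | $\tilde O(N/\rho)$, expected |

*Proof.* Use $\theta_e\ge\eta_e$, and use $b_e\le n_e$ in the unweighted case. ∎

For example, if $\kappa_s\ge\sum_an_{s,a}^{-1/2}$, then the last row enlarges each budget by a factor of at most $1+\rho$.

### 6.2 Exact Budgets Are as Hard as Classical MDPs

**Theorem 13.** *Consider a classical MDP built from $N$ samples, with $\gamma<1$ and optimal value function $v^\circ$, and let $\epsilon\in(0,1)$. In time $O(N)$ one can construct an RMDP built from $O(N)$ samples of either of the following types:*

*(a) unweighted and s-rectangular, with $\kappa_s\ge\sum_a\sqrt{b_{s,a}/n_{s,a}}$;*

*(b) sa-rectangular with weights in $\{1/2,1\}$, with $\kappa_e\ge\sqrt{b_e/n_e}$.*

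*In both cases, an $\epsilon'$-solution of the RMDP yields $v^\circ$ to within $\epsilon$ in time $O(N)$, for some $\epsilon'$ with $\log(1/\epsilon')=O\big(\log\frac{2N}{\epsilon(1-\gamma)}\big)$.*

Extending Corollary 9 to either class would therefore solve all such classical MDPs in nearly linear time, with polylogarithmic dependence on the horizon. To our knowledge, no such algorithm is known.

*Proof of Theorem 13.* Both constructions add a sink and a state $\top$. Each has one action, one observed transition to the sink, unit weights and budget $1$. The sink pays $0$ and $\top$ pays $1$. The optimal robust value function $v$ is nonnegative, vanishes at the sink and satisfies $v_\top=1$.

*(a)* Let $H=1/(1-\gamma)$ and multiply the original rewards by $\sigma=\epsilon/(2NH^3)$. To each original state $s$ with $A_s\le N$ actions, add $A_s$ *decoy* actions. Each decoy has reward $0$ and one observed transition to $\top$. Set $\kappa_s=2A_s$. This equals the new number of actions, so the budget condition holds.

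Nature can redirect all decoys to the sink, which shows that $v_s\le\sigma v^\circ_s\le\sigma H$. For a lower bound, let $\xi$ attain the minimum in $(\mathfrak Lv)_s=v_s$. Each decoy $a$ satisfies $\gamma(1-\xi_a/2)\le v_s$, that is, $\xi_a\ge2-2v_s/\gamma$. This leaves at most $2A_sv_s/\gamma\le2N\sigma H/\gamma$ for an original action $a$. Nature removes at most half this much mass, and it does so from states of value at most $\sigma H$. Hence
$$v_s\ge\sigma r_{s,a}+\gamma\bar p_{s,a}^\top v-N\sigma^2H^2 .$$
Iterating gives $v_s\ge\sigma v_s^\circ-N\sigma^2H^3$, so $|v_s/\sigma-v^\circ_s|\le\epsilon/2$. By Proposition 2, an $\epsilon'$-solution determines $v$ to within $\epsilon'H$, and $\epsilon'=\epsilon\sigma/(2H)$ suffices.

*(b)* Use the discount factor $\gamma'=2\gamma/(1+\gamma)$ and multiply the original rewards by $\sigma=(1-\gamma')/4$. For each original pair $e=(s,a)$, repeat every sample three times and add $3n_e$ transitions to $\top$. The new nominal distribution is $\bar p'_e=(\bar p_e+\delta_\top)/2$. Give weight $1/2$ to state $s$ and weight $1$ to all other states, and set $\kappa_e=3/4$. The pair lists at most $n_e+2\le3n_e$ states and has $6n_e$ samples, so the budget condition holds.

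Define $z=\sigma(1+\gamma)v^\circ$ on the original states, with $z_\top=1$ and $z=0$ at the sink. The original components lie in $[0,1/4]$ and satisfy
$$z_s=\max_a\big\{\sigma r_{s,a}+\gamma'(z_s+\bar p_{s,a}^\top z)/2\big\}.$$
To prove $v=z$, it thus suffices to show that $d^\star=(\delta_s-\delta_\top)/2$ is nature's best perturbation of $\bar p'_e$ at $z$. It is feasible, with $\|d^\star\|_{1,w_e}=3/4$.

Let $y=z_s+1/4\in[1/4,1/2]$. For each $j$, the value $d^\star_j$ minimizes $(z_j-y)d_j+w_{e,j}|d_j|/2$ over $d_j\ge-\bar p'_{e,j}$. Indeed, for $j=s$ this function is $(|d_j|-d_j)/4$. For $j=\top$ it is nondecreasing. For every other $j$ it is nonnegative, because $|z_j-y|\le1/2$. Summing over $j$ shows that every feasible perturbation $d$ satisfies
$$z^\top d+\|d\|_{1,w_e}/2\ge z^\top d^\star+3/8 ,$$
and hence $z^\top d\ge z^\top d^\star$. So $v=z$, and $\epsilon'=\epsilon\sigma(1-\gamma')$ suffices. ∎

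## 7 Statistical Guarantee

Budgets of order $1/\sqrt{n_e}$ are generally too small for the balls to contain the true distributions. Up to a logarithmic factor, they nevertheless give valid guarantees, so Corollary 9(i) yields a nearly linear time method for offline reinforcement learning. The proof combines two standard tools: the confidence bound of Anderson (1969) and the leave-one-out argument of Agarwal et al. (2020).

**Proposition 14.** *Let $\gamma<1$, $H=1/(1-\gamma)$ and $\zeta,\beta\in(0,1)$. Suppose that the counts $n_e$ are fixed and that all samples are drawn independently from true distributions $p_e^\circ$. Consider the unweighted sa-rectangular RMDP with*
$$\kappa_e=\sqrt{2\log(2|\mathcal E|\lceil H/\zeta\rceil/\beta)/n_e}.$$
*Let $(\pi,u,g)$ be a $(\zeta/H)$-solution and $\ell=u+gH\mathbf 1$. With probability at least $1-\beta$, the true value functions satisfy*
$$v^\circ_\pi\ge\ell-4\zeta H\mathbf 1\qquad\text{and}\qquad p_0^\top(v^\circ_{\pi'}-v^\circ_\pi)\le H^2\sum_ed_e\kappa_e+9\zeta H$$
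*for every policy $\pi'$ and initial distribution $p_0$. Here $d$ is the true normalized discounted occupancy measure of $\pi'$ started from $p_0$.*

*Proof.* Fix $e$ and a vector $v\in[0,H]^S$ that is independent of the samples of $e$. Apply Lemma 7 to $v-(\min v)\mathbf 1$ and remove mass from the largest values. This gives
$$q_e(\kappa_e;v)=\min v+\int_{\min v}^H\max\big\{0,\ \bar p_e(\{j:v_j>y\})-\kappa_e/2\big\}\,dy .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), all these empirical tail probabilities are within $\kappa_e/2$ of the true ones, except with probability $2\exp(-n_e\kappa_e^2/2)$. When they are,
$$q_e(\kappa_e;v)\le(p_e^\circ)^\top v\le q_e(\kappa_e;v)+\kappa_eH.\tag{9}$$

For $x\in[0,H]$, replace the term $r_e+\gamma q_e$ in $\mathfrak L$ by the constant $x$, and let $v^{e,x}\in[0,H]^S$ be the resulting fixed point. It is independent of the samples of $e$. It is $1$-Lipschitz in $x$, because $\|v^{e,x}-v^{e,x'}\|\le\max\{|x-x'|,\gamma\|v^{e,x}-v^{e,x'}\|\}$. It equals $v^\star$ for $x=r_e+\gamma q_e(\kappa_e;v^\star)$.

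By a union bound, with probability at least $1-\beta$, (9) holds for $v^{e,x}$ for all $e$ and all $x\in\{0,\zeta,\dots,(\lceil H/\zeta\rceil-1)\zeta\}$. Proposition 2 gives $\|\ell-v^\star\|\le\zeta$, so for each $e$ one of these vectors is within $2\zeta$ of $\ell$. Hence both inequalities in (9) hold for $\ell$ up to an error of $4\zeta$.

Since $\mathfrak L_\pi\ell\ge\ell$ and $\mathfrak L\ell\le\ell+\zeta\mathbf 1$, we obtain
$$\sum_a\pi_{s,a}\big(r_{s,a}+\gamma(p^\circ_{s,a})^\top\ell\big)\ge\ell_s-4\zeta,\qquad r_{s,a}+\gamma(p^\circ_{s,a})^\top\ell\le\ell_s+\kappa_{s,a}H+5\zeta .$$
Discounted summation of the first inequality along the trajectories of $\pi$, and of the second along those of $\pi'$, proves both claims. ∎

## 8 Conclusion

An unweighted sa-rectangular $L_1$-robust MDP with statistically calibrated budgets can be solved in time nearly linear in its data, for every discount factor and for average rewards. For weighted and s-rectangular sets, nearly linear time is possible after a small enlargement of the budgets. Avoiding that enlargement would require an equally fast algorithm for classical MDPs.

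Several questions remain. We do not know whether Corollary 9 extends to budgets of order $1/n_e$ when pairs have many successors. Our results also rely on rewards that do not depend on the next state and on nature's ability to reach the worst state, so they do not cover sets restricted to the observed support. Finally, we have not evaluated the method numerically, and its logarithmic factors have not been optimized.

## Appendix A: Computing Weighted Response Functions

The following lemma adapts the dual argument of Ho et al. (2026, Section 3) so that it returns the whole response function.

**Lemma 15.** *Let $\bar p\in\Delta^b$, $w>0$ and $z\in\mathbb R^b$. The function $q(\xi)=\min\{z^\top p:p\in\Delta^b,\ \|p-\bar p\|_{1,w}\le\xi\}$ is continuous, convex, nonincreasing and piecewise affine on $[0,\infty)$. It has $O(b)$ pieces, which can be computed in time $\tilde O(b)$.*

*Proof.* Linear programming duality gives $q(\xi)=\max_{\lambda\ge0}\{F(\lambda)-\lambda\xi\}$, where
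$$F(\lambda)=\min_{p\in\Delta^b}\{z^\top p+\lambda\|p-\bar p\|_{1,w}\}.$$
The distance $\|p-\bar p\|_{1,w}$ is the least cost of transporting $\bar p$ to $p$ when moving a unit of mass from $i$ to $j\ne i$ costs $w_i+w_j$. Each unit therefore either stays or moves to its best destination, so
$$F(\lambda)=\sum_i\bar p_i\min\{z_i,\ \lambda w_i+m(\lambda)\},\qquad m(\lambda)=\min_j\{z_j+\lambda w_j\}.$$

The function $m$ is the lower envelope of $b$ lines and is computed in time $\tilde O(b)$. Each function $\lambda w_i+m(\lambda)$ starts at or below $z_i$ and increases strictly to infinity. It equals $z_i$ at a single point, which a binary search finds. Thus $F$ has at most $2b$ breakpoints and is eventually constant. One pass through the sorted breakpoints, with running sums of $\bar p_i$, $\bar p_iw_i$ and $\bar p_iz_i$, evaluates $F$ at all of them. Finally, $q$ is the upper envelope of the lines $F(\lambda)-\lambda\xi$, where $\lambda$ ranges over $0$ and these breakpoints. ∎

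## Appendix B: Recovering the Greedy Policy

The next lemma is the bisection and policy recovery of Ho et al. (2021, Section 6), stated for general response functions.

**Lemma 16.** *Let $f_a$, $a\in\mathcal A(s)$, be continuous, convex, nonincreasing, piecewise affine and bounded below, with $b$ pieces in total. In time $\tilde O(b)$ one can compute $y=\Phi_s(f)$ and a distribution $d$ over actions with $\min_{\xi\in\Xi_s}\sum_ad_af_a(\xi_a)=y$.*

*Proof.* For a box, choose an action that maximizes $f_a(\kappa_{s,a})$.

For a simplex, let $y_0=\max_a\min f_a$. The function $G=\sum_af_a^{-1}$ is infinite below $y_0$. On $[y_0,\infty)$ it is finite, continuous, nonincreasing and piecewise affine. By (2), $y$ is the smallest point with $G(y)\le\kappa_s$. It is found by a binary search over the breakpoints, followed by interpolation.

Every $d$ guarantees at most $y$, so it remains to find one that guarantees at least $y$. If $y=y_0$, choose an action with $\min f_a=y_0$. Otherwise $G(y)=\kappa_s$. Let $\xi_a=f_a^{-1}(y)$ and $C=\{a:f_a(0)\ge y\}$. The set $C$ is nonempty because $0\in\Xi_s$, and $\xi_a=0$ outside $C$.

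For $a\in C$ we have $f_a(\xi_a)=y>\min f_a$, so the right derivative of $f_a$ at $\xi_a$ equals $-\sigma_a$ for some $\sigma_a>0$. Set $d_a=\nu/\sigma_a$ on $C$ and $d_a=0$ elsewhere, where $\nu>0$ normalizes $d$. By convexity, every $\xi'\in\Xi_s$ satisfies
$$\sum_ad_af_a(\xi'_a)\ge y-\nu\sum_{a\in C}(\xi'_a-\xi_a)\ge y,$$
because $\sum_{a\in C}\xi_a=\kappa_s$. ∎
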